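# LOCAL MINIMIZATION IS AS HARD AS GLOBAL MINIMIZATION FOR THE NEAREST CORRELATION MATRIX OF RANK $r\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every rank bound $r\ge2$, any feasible polynomial optimization problem with rational data and bounded variables can be turned in polynomial time into a nearest low-rank correlation matrix problem in which every local minimum displays a global minimizer of the original problem, to any prescribed accuracy. The target is a positive definite correlation matrix and the norm is unweighted. Hence, for fixed $r\ge2$, locating some local minimum to within $1/5$ in each entry is polynomial-time equivalent to locating a global minimizer of such a polynomial problem to arbitrary precision. Unless P $=$ NP, the task has no polynomial-time algorithm even when all local minima are global. Testing a given rational matrix for local minimality, or for global minimality, is complete for the universal theory of the reals.

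**Key words.** low-rank correlation matrix, local minimum, polynomial optimization, existential theory of the reals

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction

This paper determines how hard it is to find, and to recognize, a local minimum of the problem

$$\begin{array}{ll}\min\limits_{X\in\mathcal S^n}& f_C(X):=\frac12\|X-C\|^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\quad X\succeq0,\quad \operatorname{rank}(X)\le r.\end{array}\tag{1}$$

Here $\mathcal S^n$ is the space of real symmetric matrices of order $n$, $\|\cdot\|$ is the Frobenius norm, and $e$ is the all-ones vector. Local minima are taken relative to the feasible set and need not be strict.

Problem (1) arises in the calibration of factor models in finance, where $C$ is usually a correlation matrix. Methods for it include majorization [16], geometric optimization [8], and penalization [7]. There is a sufficient condition for global optimality in terms of Lagrange multipliers [19, 8]. Li and Qi [13] compute stationary points of the reformulation

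$$\min_{X,U}\ f_C(X)\quad\text{s.t.}\quad \operatorname{diag}(X)=e,\ \ X\succeq0,\ \ \langle X,U\rangle=n,\ \ \langle I,U\rangle=r,\ \ 0\preceq U\preceq I.\tag{2}$$

They end by asking for characterizations of the local and global minima, with the aim of moving a stationary point to one of them.

Global minimization can be expected to be hard, and a local minimum looks like a more modest goal. We show that in the worst case it is no easier. Consider the general bounded problem

$$\min\ f(z)\quad\text{s.t.}\quad g_1(z)\ge0,\ \ldots,\ g_\ell(z)\ge0,\quad z\in[-1,1]^d,\tag{3}$$

where $f$ and the $g_i$ are rational polynomials given as lists of monomials.

**THEOREM 1.1.** *Let an integer $r\ge2$, a feasible problem (3), and a rational $\varepsilon>0$ be given. In time polynomial in $r$ and in the bit lengths of (3) and $\varepsilon$, one can construct a rational correlation matrix $C$ with $\|C-I\|<1/2$ and a map $\Phi:\mathcal S^n\to\mathbb R^d$, each component of which is a sum of four matrix entries, such that the following hold.*

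(i) *For every local minimum $X$ of (1), there is a global minimizer $z^*$ of (3) with $|\Phi(X)-z^*|_\infty\le\varepsilon$.*

(ii) *If $f$ is constant, then every local minimum of (1) is global, and $\Phi$ maps the set of these minima exactly onto the feasible set of (3).*

To state the consequences, we name two tasks.

- LOCAL$_r$: given a rational $C$, output a matrix that is within $1/5$, in every entry, of some local minimum of (1).
- GLOBAL: given a feasible problem (3) and a rational $\varepsilon>0$ in binary, output a point within $\varepsilon$ of some global minimizer.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to solvability of real polynomial systems. It contains NP. The class of their complements is $\forall\mathbb R$.

**THEOREM 1.2.** *Fix $r\ge2$.*

(i) *Each of* LOCAL$_r$ *and* GLOBAL *reduces to the other in polynomial time with one call. In particular,* LOCAL$_r$ *is $\exists\mathbb R$-hard.*

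(ii) *Unless* P $=$ NP, *no polynomial-time algorithm solves* LOCAL$_r$ *on all instances in which every local minimum is global.*

(iii) *Given rational $C$ and $X$, deciding whether $X$ is a local minimum of (1) is $\forall\mathbb R$-complete. So is deciding whether it is a global minimum.*

*The hardness statements hold with $C$ restricted to positive definite correlation matrices.*

The condition $r\ge2$ is needed, since for $r=1$ the feasible set is finite and every feasible point is a local minimum. Section 2.1 transfers the results to (2), with $U$ a projection.

The closest earlier result is due to Ahmadi and Zhang [1], who proved that approximating a local minimizer of a quadratic function over a polytope is NP-hard. Koh, Mundo, Sakos, and Varvitsiotis [12] proved strong NP-hardness of the same task for trigonometric polynomials. Hardness of testing local minimality goes back to Murty and Kabadi [15]. For rank constraints, completing a partially specified correlation matrix is NP-hard [6], and feasibility under general affine constraints is $\exists\mathbb R$-complete [4]. In (1), by contrast, feasibility is trivial and only $C$ can be chosen. To our knowledge, neither the equivalence nor the $\exists\mathbb R$-hardness in Theorem 1.2(i) was known, even for local minima of general problems (3).

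The idea behind Theorem 1.1 is as follows. Take two candidate solutions $z^1,z^2$ with masses $T_1,T_2\ge0$ of fixed sum and cost $T_1f(z^1)+T_2f(z^2)$. Store each candidate in homogeneous coordinates, so that all candidates of mass zero are the same point. A slightly concave extra cost forces one mass to vanish at any local minimum. An arbitrarily small move can then restart the empty candidate anywhere, so the other candidate must be nearly optimal. Homogeneity is also the tool in [1], and certifying global optimality by a vanishing homogeneous block is familiar from factorized problems [5, 9]. Here we force such a block to exist using only two copies, and we build the mechanism inside (1) without creating other local minima.

Section 2 collects preliminaries. Section 3 proves Theorem 1.1 from a realization result, which is established in section 4. Section 5 proves Theorem 1.2, and section 6 discusses the limits of the results.

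Notation: $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $s_+:=\max\{s,0\}$. Constants in $O(\cdot)$ are absolute. We write $2^{\rm poly}$ for $2$ raised to a fixed polynomial in the input length.

## 2. Preliminaries

### 2.1. Local minima of (1) and (2)

The feasible points of (1) are the Gram matrices $VV^T$ of unit vectors $v_1,\dots,v_n\in\mathbb R^r$. Call a map *open at a point* if it sends neighborhoods of that point to neighborhoods of its image. If $\pi$ is continuous and open at $p$, then $p$ is a local minimum of $g\circ\pi$ exactly when $\pi(p)$ is a local minimum of $g$. The map $V\mapsto VV^T$ onto the feasible set is open, being the quotient map for the orthogonal group. We may therefore work with unit vectors.

For $r<n$, formulation (2) has artificial local minima. Let $X=ee^T$ and $U=X/n+\frac{r-1}{n-1}(I-X/n)$. Feasibility in (2) forces $UX=X$, so in all nearby feasible pairs the first matrix has rank one and equals $ee^T$. This pair is thus a local minimum for every $C$. The algorithm of [13] only produces projections $U$, and for those we have the following.

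**PROPOSITION 2.1.** *Let $\|C-I\|<1/2$. The local minima $(X,U)$ of (2) in which $U$ is a projection are exactly the pairs in which $X$ is a local minimum of (1) and $U$ projects onto the range of $X$.*

*Proof.* Near a matrix of rank $r$, feasibility forces $U$ to be the range projection, which depends continuously on $X$. There the two notions agree. Also, any local minimum $X$ of (1) gives a local minimum of (2) with any rank-$r$ projection $U$ satisfying $UX=X$. It remains to exclude local minima of (2) with $U$ a projection and $\operatorname{rank}(X)<r$.

Take a unit vector $g\in\operatorname{range}(U)\cap\ker X$. Put $D_s:=\operatorname{Diag}\big(\sqrt{1-sg_i^2}\big)$ and $X_s:=D_sXD_s+sgg^T$. For small $s\ge0$, this matrix is feasible together with a projection close to $U$. With $B:=C-I$, the derivative of $f_C(X_s)$ at $0$ is
$$-g^TBg-\sum_i g_i^2\big((X^2)_{ii}-(BX)_{ii}\big)\le\|B\|-(1-\|B\|)<0,$$
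because $(X^2)_{ii}\ge1$ and $|(BX)_{ii}|\le\|B\|(X^2)_{ii}$. ∎

### 2.2. A normal form and a small number

Introduce variables for the products occurring in (3) and for the objective, and squared slack variables for the inequalities. After the polynomials are scaled, all these variables lie in $[-1,1]$. Give each variable $z_i$ a partner $z_{i'}$ with $z_i^2+z_{i'}^2=1$. Let $q$ be the sum of the squares of the residuals of all the resulting quadratic equations. After renumbering and enlarging $d$, problem (3) becomes

$$\min\ z_1\quad\text{s.t.}\quad q(z)=0,\quad z\in\mathbb R^d.\tag{4}$$

A coordinate projection maps the feasible set and the solution set of (4) onto those of (3). The quartic form $Q(t,y):=t^4q(y/t)$ is nonnegative and satisfies

$$y_i^2\le t^2+\sqrt{Q(t,y)}\qquad\text{for all } i.\tag{5}$$

We use a standard consequence of quantifier elimination; compare [18].

**LEMMA 2.2.** *Consider a first-order formula over the reals with rational coefficients, bit length $L$, one free variable, bounded degree, and a bounded number of quantifier blocks. Its truth value is constant on $(0,2^{-2^{N}}]$, where $N$ is a fixed polynomial in $L$.*

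*Proof.* By [2, Thm. 14.16], there is an equivalent quantifier-free formula whose polynomials have integer coefficients of bit length $2^{\rm poly}$. Apply Cauchy's lower bound to their nonzero roots. ∎

It follows that a number $\tau=2^{-2^{N_0}}$, with $N_0$ polynomial in the input length, has these properties.

- (a) If (4) has optimal value $z_1^*$, then every $z$ with $q(z)\le\tau$ and $z_1\le z_1^*+\tau$ is within $\varepsilon$ of a global minimizer.
- (b) If $0<q(z)\le\tau$, then $|\nabla q(z)|>q(z)$.
- (c) If $q$ has no zero, then $q\ge\tau$ everywhere.

Indeed, each property is a formula in $\tau$ of the required kind, and each holds for all sufficiently small $\tau>0$. For (a) and (c), this follows from compactness of the sublevel sets of $q$. For (b), it follows from the Łojasiewicz inequality [14], which gives $|\nabla q|\ge cq^\theta$ near the compact zero set, for some $c>0$ and $\theta<1$.

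## 3. The construction and its local minima

### 3.1. Description of the construction

A *term* in variables $x\in\mathbb R^D$ consists of a sign $\sigma$, a rational polynomial $p$ of degree at most $9$, and a choice of coordinates of $x$ as the arguments of $p$. Repeated coordinates are allowed. The next result says that (1) can simulate any sum of expressions $\sigma p^2$, up to weights close to $1$. Its proof occupies section 4.

**PROPOSITION 3.1.** *Let $r\ge2$, a rational $\nu>0$, a list of terms, and a set $J\subseteq\{1,\dots,D\}$ be given. In time polynomial in $r$ and the input length, one can construct a rational correlation matrix $C$ with $\|C-I\|<1/2$ and a map $\Psi:\mathcal S^n\to\mathbb R^D$ whose components are sums of four entries. There are constants $c_0$ and $c_1>0$ and a function*
$$F(x)=\sum_{\rm terms}\sigma\,w_{\sigma,p}\,p^2+\sum_{j\in J}h(x_j),\qquad x\in[-3,3]^D,$$
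*for which the following hold.*

(i) *The weight $w=w_{\sigma,p}$ is a smooth function of the arguments of $p$ only. It is the same function in all terms with the same $\sigma$ and $p$, and*
$$|w-1|+\sum_k|\partial_kw|+\sum_{k,l}|\partial_k\partial_lw|\le\nu.$$
*The function $h$ is $C^1$, vanishes for $t\ge0$, and satisfies $th'(t)\ge t^2$ for $t<0$.*

(ii) *For each local minimum $X$ of (1), there are $C^1$ functions $H_j$ that vanish on $[-1,1]$ and satisfy $tH_j'(t)\ge0$, and a local minimum $x\in(-3,3)^D$ of $F(x)+\sum_jH_j(x_j)$, such that $f_C(X)\ge c_0+c_1F(x)$. If $x\in(-1,1)^D$, then equality holds and $\Psi(X)=2x$.*

(iii) *For each $x\in(-1,1)^D$, there is a feasible $X^x$ with $\Psi(X^x)=2x$ and $f_C(X^x)=c_0+c_1F(x)$. It is a local minimum of (1) if and only if $x$ is a local minimum of $F$. If $J=\emptyset$ and every $p$ vanishes at $0$, then $X^0$ can be chosen rational and computed in polynomial time.*

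We write $\sigma[p]$ for $\sigma w_{\sigma,p}p^2$.

**ALGORITHM 3.2.**

**(S.0)** Bring (3) to the form (4). Choose $\tau$ as in section 2.2, and $N$ with $2^{-2^N}=\tau^2$.

**(S.1)** Take variables $\delta_0,\dots,\delta_N\in\mathbb R$, two blocks $(t_j,y^j)\in\mathbb R\times\mathbb R^d$ for $j=1,2$, and an output $o\in\mathbb R^d$. Put $\delta:=\delta_N$ and
$$\rho_0:=\delta_0-\tfrac12,\qquad\rho_k:=\delta_k-\tfrac19\delta_{k-1}^2,\qquad p_i:=t_1^5y^1_i+t_2^5y^2_i-2(t_1^6+t_2^6)o_i.$$

**(S.2)** Form
$$E:=\sum_{j=1}^2\Big([Q(t_j,y^j)]+[\kappa\delta^4t_j^3(2t_j+y^j_1)]-[4\kappa\delta^4t_j^4(1+t_j)]\Big)+\sum_{j,k=1}^2[t_j^4t_k^4],$$
$$F:=\sum_{k=0}^N[\rho_k]+E+h(t_1)+h(t_2)+\sum_{i=1}^d[p_i].$$
If $f$ is constant, omit the second of the three terms in parentheses.

**(S.3)** Apply Proposition 3.1. Let $\Phi$ consist of the components of $\Psi$ for those $o_i$ that correspond to variables of (3).

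Two comments are in order.

(R1) We denote the weights of the four kinds of terms in $E$ by $w_1,\dots,w_4$. The two blocks use the same functions $w_1,w_2,w_3$. The last four terms use one polynomial in two arguments, and hence one function $w_4$.

(R2) The rational numbers $\kappa,\nu\in(0,1)$ are small absolute constants, and we may assume that $\tau$ is below any absolute constant. The terms of $E$ containing $\delta$ are fixed polynomials, up to their weights. We can therefore fix $\kappa$ so that $|\partial E/\partial\delta|\le|\delta|/100$ on $[-3,3]^D$. Constants in $O(\cdot)$ do not depend on $\nu$ or $\tau$. The algorithm uses $N$ but never writes down $\tau$, so it runs in polynomial time.

### 3.2. Structure of a local minimum

Fix a local minimum $X$ of (1), and consider the point $x$ and the functions $H_j$ given by Proposition 3.1(ii). Let $z^*$ be a global minimizer of (4).

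**LEMMA 3.3.** *We have $0<\delta\le\tau^2$. Moreover, $|\delta_k|\le0.6$ and $|\rho_k|\le\delta/100$ for all $k$.*

*Proof.* For $k<N$, let $w,\tilde w$ be the weights of $[\rho_k],[\rho_{k+1}]$, and let $\partial:=\partial/\partial\delta_k$. Stationarity in $\delta_k$ reads

$$\rho_k(2w+\rho_k\partial w)+H'(\delta_k)=\rho_{k+1}\big(\tfrac49\delta_k\tilde w-\rho_{k+1}\partial\tilde w\big),\tag{6}$$

where $H$ is the corresponding $H_j$. For $k=N$, the right side is replaced by $-\partial E/\partial\delta$.

If $H'(\delta_k)\ne0$, then $|\delta_k|>1$, so $H'(\delta_k)$ has the sign of $\rho_k$. Since $|\rho_k|\le4$, the left side of (6) has modulus at least $1.9|\rho_k|$. The right side has modulus at most $1.4|\rho_{k+1}|$. With (R2), this gives $|\rho_k|\le|\delta|/100\le0.03$ for all $k$. Hence $0.47\le\delta_0\le0.53$, and $|\delta_k|\le0.6$ by induction.

If $k\ge1$ and $|\delta|\le|\delta_k|$, then $|\rho_k|\le|\delta_k|/100$. This implies
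$$\delta_{k-1}^2/10\le\delta_k\le\delta_{k-1}^2/8\le|\delta_{k-1}|.$$
Downward induction from $k=N$ proves these inequalities for every $k\ge1$. Thus $0<\delta\le2^{-2^N}$. ∎

Put $\mu:=\kappa^2\delta^8$ and $T_j:=t_j^8$. For a fixed $z$, define
$$a_z(t):=w_1(t,tz)\,q(z)^2+\mu\,w_2(\delta,t,tz_1)(2+z_1)^2-16\mu\,w_3(\delta,t)(1+t)^2,$$
omitting the middle summand when $f$ is constant. Whenever $y^j=t_jz^j$ for $j=1,2$, we have

$$E=T_1a_{z^1}(t_1)+T_2a_{z^2}(t_2)+\sum_{j,k}w_4(t_j,t_k)T_jT_k.\tag{7}$$

**LEMMA 3.4.** *The point $x$ lies in $(-1,1)^D$. Up to exchanging the blocks,*
$$(t_2,y^2)=0,\qquad t_1>0,\qquad T_1=O(\mu),\qquad y^1=t_1z,\qquad 2o=z,$$
*where $q(z)^2=O(\mu)$ and $|z|_\infty\le2$. With $\delta$ fixed, the blocks locally minimize $E+h(t_1)+h(t_2)$.*

*Proof.* We proceed in four steps.

*Step 1: the blocks are small but not both zero.* Scale both blocks by a common factor and differentiate at the factor $1$. A positive term $[p]$, with $p$ homogeneous of degree $m\ge1$ in the blocks, contributes $(2mw+O(\nu))p^2\ge p^2$. The functions $h$ and $H_j$ contribute nonnegative amounts. With $t:=\max_j|t_j|$, the negative terms contribute $O(\mu t^8)$. Stationarity therefore gives
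$$Q(t_1,y^1)^2+Q(t_2,y^2)^2+t^{16}=O(\mu t^8).$$
Together with (5), this yields

$$T_j=O(\mu),\qquad t=O(\delta),\qquad|y^j|_\infty\le|t_j|+O(\delta t).\tag{8}$$

Suppose $t=0$, so that both blocks vanish. Moving the first block to $s(1,z^*)$, with $s>0$ small, changes $F$ by $s^8a_{z^*}(0)+o(s^8)$, since the output terms have order $s^{12}$. This change is negative because $q(z^*)=0$ and $(2+z^*_1)^2\le9<16$. Hence $t>0$.

*Step 2: the output terms vanish.* Let
$$\bar o:=\frac{t_1^5y^1+t_2^5y^2}{2(t_1^6+t_2^6)}.$$
By (8), $|\bar o|_\infty\le\frac12+O(\delta)$. If $o_i\ne\bar o_i$, the derivative of $[p_i]$ in $o_i$ is nonzero and has the sign of $o_i-\bar o_i$. The corresponding $H'(o_i)$ is zero or has the same sign. Thus $o=\bar o$, and $x\in(-1,1)^D$.

Since $\bar o$ depends continuously on the blocks, the output terms can be kept at zero under small changes of the blocks. This proves the last assertion of the lemma.

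*Step 3: each nonzero block is nearly feasible.* Scaling block $j$ alone now gives
$$Q(t_j,y^j)^2+t_jh'(t_j)\le O(\mu t_j^8).$$
This excludes $t_j<0$. If $t_j=0$, then $y^j=0$ by (5). If $t_j>0$, then $z^j:=y^j/t_j$ satisfies $q(z^j)^2=O(\mu)$ and $|z^j|_\infty\le2$. For such a point $z$ and for $0\le s=O(\delta)$, the bounds on the weights give

$$a_z'(s)=-\mu\big(32+O(\nu+\delta)\big),\qquad a_z''(s)=O(\mu).\tag{9}$$

*Step 4: one block is zero.* Suppose $t_1,t_2>0$. Keep $z^1,z^2$ fixed, replace $(T_1,T_2)$ by $(T_1+s,T_2-s)$, and differentiate (7) twice in $s$. By (9), the $j$th of the first two summands contributes
$$\frac{t_j}{64T_j}\big(9a_{z^j}'(t_j)+t_ja_{z^j}''(t_j)\big)\le-4\mu\frac{t_j}{T_j}.$$

The last sum in (7) equals $w_4(0,0)(T_1+T_2)^2+\sum_{j,k}\omega_{jk}T_jT_k$, where $\omega_{jk}:=w_4(t_j,t_k)-w_4(0,0)$. The first part is constant in $s$. Using dots for derivatives in $s$, we have
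$$\omega_{jk}=O\big(\nu(t_j+t_k)\big),\quad \dot\omega_{jk}=O\Big(\nu\Big(\frac{t_j}{T_j}+\frac{t_k}{T_k}\Big)\Big),\quad\ddot\omega_{jk}=O\Big(\nu\Big(\frac{t_j}{T_j^2}+\frac{t_k}{T_k^2}\Big)\Big).$$
Since $T_1,T_2=O(\mu)$, the second derivative of $\omega_{jk}T_jT_k$ is $O\big(\nu\mu(t_1/T_1+t_2/T_2)\big)$. Altogether,
$$\ddot E\le-\big(4-O(\nu)\big)\,\mu\Big(\frac{t_1}{T_1}+\frac{t_2}{T_2}\Big)<0,$$
which contradicts local minimality. ∎

### 3.3. Proof of Theorem 1.1

By Lemma 3.4 and Proposition 3.1(ii), $\Phi(X)$ consists of the coordinates of $z$ that belong to (3).

(i) Stationarity of (7) in $T_1$, together with (8) and (9), gives
$$a_z(0)+2w_4(0,0)T_1=O(\mu\delta).$$
Now move the empty block to $s(1,z^*)$ with $s\downarrow0$. The coefficient of $s^8$ in the change of $E$ must be nonnegative, so
$$0\le a_{z^*}(0)+\big(w_4(t_1,0)+w_4(0,t_1)\big)T_1=a_{z^*}(0)+2w_4(0,0)T_1+O(\mu\delta).$$
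Therefore $a_z(0)\le a_{z^*}(0)+O(\mu\delta)$.

The $w_3$ summands on the two sides cancel exactly. If $f$ is not constant, we obtain $(2+z_1)^2\le(2+z_1^*)^2+O(\delta)$, and so $z_1\le z_1^*+O(\delta)$. Also $q(z)=O(\delta^4)$. Since $\delta\le\tau^2$, property (a) proves (i). For constant $f$, (i) follows from (ii).

(ii) Now $y^1$ occurs in $E$ only through $T_1w_1q(z)^2$. Stationarity in $z$ shows that either $q(z)=0$ or $|\nabla q(z)|\le q(z)$. By property (b), $q(z)=0$.

Write $F=F_0+\sum_j[Q(t_j,y^j)]+\sum_i[p_i]$, where $F_0$ depends only on $(\delta_0,\dots,\delta_N,t_1,t_2)$. The added terms are nonnegative. They vanish for all $t_1,t_2$ if $y^j=t_jz'$ and $o=z'/2$, where $z'$ is any zero of $q$. Taking $z'=z$ shows that our point locally minimizes $F_0$. Every other zero $z'$ then also gives a local minimum of $F$. By Proposition 3.1(iii), $\Phi$ maps the local minima of (1) onto the feasible set of (3).

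It remains to show that all local minima have the same value. The function $F_0$ is symmetric in $t_1,t_2$. So it suffices to prove that $(\delta_0,\dots,\delta_N,t_1)$ is uniquely determined when $t_2=0$.

Consider the convex region where $|\delta_k|\le0.6$ and $\delta,t_1=O(\tau^2)$. Divide the stationarity equation for $t_1$ by $t_1^7$ and take eighth roots. This equation and (6) then take the form
$$t_1=\delta\,\gamma(\delta,t_1),\qquad\rho_N=\delta^7\gamma_N(\delta_{N-1},\delta,t_1),\qquad\rho_k=\gamma_k\,\rho_{k+1}\quad(k<N).$$
For $k<N$, the factor $\gamma_k$ depends only on $\delta_k$ and its neighbors, and $|\gamma_k|\le1/2$. All the factors and their first derivatives are $O(1)$ on the region.

Let $\Delta$ denote the difference between two solutions, and put $m:=\max_k|\Delta\delta_k|$. The first two equations give $|\Delta t_1|=O(m)$ and $|\Delta\rho_N|=O(\tau m)$. By Lemma 3.3, the third gives $|\Delta\rho_k|\le\frac12|\Delta\rho_{k+1}|+O(\tau m)$. Thus $|\Delta\rho_k|=O(\tau m)$ for every $k$.

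Finally, $\Delta\delta_0=\Delta\rho_0$ and $|\Delta\delta_k|\le\frac12|\Delta\delta_{k-1}|+|\Delta\rho_k|$. Hence $m=O(\tau m)$, and so $m=0$. By Proposition 3.1(ii), all local minima of (1) have the same value. A global minimum exists and is one of them. ∎

## 4. Realizing the terms by a correlation matrix

We now prove Proposition 3.1. A *hinge* is a function of unit vectors $v_1,\dots,v_m$ of the form $(|\sum_ib_iv_i|-R)_+^2$, with rational $b_i$ and rational $R>0$. It is the squared distance from a linear combination to a ball. An *energy* is a function
$$G=\sum_{i,j}A_{ij}\langle v_i,v_j\rangle+\sum_l\kappa_l\Big(\Big|\sum_ib_{li}v_i\Big|-R_l\Big)_+^2$$
with rational data and $\kappa_l>0$. We first reduce energies in the plane to (1), and then construct the energy we need.

### 4.1. From energies to the nearest correlation matrix problem

The first lemma removes the quadratic part of $f_C$. Its perturbation argument is that of Benedetto and Fickus [3] for the frame potential.

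**LEMMA 4.1.** *Let $A\in\mathcal S^m$ have zero diagonal, let $n:=r(m+r)$, and let $C:=I-(A\oplus0)\in\mathcal S^n$. Unit vectors $v_1,\dots,v_n\in\mathbb R^r$ give a local minimum of (1) if and only if*
$$S:=\sum_{i=1}^nv_iv_i^T=\frac nrI$$
*and $(v_1,\dots,v_m)$ locally minimizes $\sum A_{ij}\langle v_i,v_j\rangle$. Any unit vectors $v_1,\dots,v_m$ have a completion with $S=\frac nrI$. For rational vectors, a rational completion can be computed in polynomial time.*

*Proof.* Up to a constant, $f_C=\frac12\|S\|^2+\sum_{i,j\le m}A_{ij}\langle v_i,v_j\rangle$. Call $v_{m+1},\dots,v_n$ free. At a local minimum, each free vector is an eigenvector of $S$.

Suppose $S$ is not scalar, and let $u$ be a unit eigenvector for its least eigenvalue $\lambda_{\min}$. Suppose that some free vectors with a common eigenvalue $\lambda>\lambda_{\min}$ satisfy a nontrivial relation $\sum\alpha_iv_i=0$. Replace them by $\sqrt{1-s^2\alpha_i^2}\,v_i+s\alpha_iu$. This changes $\frac12\|S\|^2$ by
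$$s^2(\lambda_{\min}-\lambda)\sum\alpha_i^2+o(s^2)<0.$$
Hence there is no such relation, and at most $r-1$ free vectors lie outside the least eigenspace. Then $\lambda_{\max}(S)\le m+r-1<n/r$, contradicting $\operatorname{trace}S=n$. So $S=\frac nrI$.

We claim that, at such a point, the map sending the free vectors to $\sum_{i>m}v_iv_i^T$ is open into the symmetric matrices of trace $n-m$. The free vectors span $\mathbb R^r$, since $n/r>m$. Join two of them when they are not orthogonal. If this graph is connected, a symmetric matrix having all of them as eigenvectors is scalar. This says that the map is a submersion.

Otherwise, since $n-m>r$, we can choose a vector that has a neighbor and a second vector in another component. Rotate this orthonormal pair slightly in its plane. The image is unchanged, all edges persist, and the two components merge. Repeating this gives submersion points arbitrarily nearby in the same fiber, which proves the claim.

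Thus $(v_1,\dots,v_n)\mapsto(v_1,\dots,v_m,S)$ is open at the point. Since $\frac nrI$ minimizes $\|S\|$ among matrices of trace $n$, the equivalence follows.

For a completion, extend each of $v_1,\dots,v_m$ to an orthonormal basis by a Householder reflection, and add $r$ copies of the standard basis. ∎

Next we remove the hinges. After rescaling, each has the form $(|s|-4)_+^2$, with $s$ a linear combination of the $v_i$.

**LEMMA 4.2.** *Let $r\ge2$. Replace each hinge $(|s|-4)_+^2$ of $G$ by $|s-u_1-u_2-u_3-u_4|^2$, using four new unit vectors for each hinge. A configuration is a local minimum of the new function if and only if $(v_i)$ is a local minimum of $G$ and each sum $u_1+\dots+u_4$ is the projection of its $s$ onto the ball of radius $4$.*

*Proof.* The sum map from quadruples onto that ball is open. At a noncollinear quadruple, it is a submersion. A collinear quadruple containing an antipodal pair becomes noncollinear, with the same sum, when that pair is rotated slightly. A quadruple of equal vectors is the only point of its fiber, so openness there follows from compactness and surjectivity.

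We may therefore treat each sum as a variable in the ball. The new function is strictly convex in these variables. Its minimizer is given by the projections, which are continuous in $(v_i)$, and its minimum value is $G$. ∎

To impose orthogonality on unit vectors $v,c$ with $\langle v,c\rangle=t$, we use the energy
$$\varphi(t):=(|3v+4c|-5)_+^2+(|3v-4c|-5)_+^2=\big(\sqrt{25+24|t|}-5\big)^2.$$
On $[-1,1]$ it satisfies $t\varphi'(t)\ge6t^2$, $\varphi(t)\ge3t^2$, and $\varphi''\le12$.

Let $M:=1+\sum|A_{ij}|+\sum_l\kappa_l(\sum_i|b_{li}|)^2$. As a function of the Gram matrix, $G$ is $M$-Lipschitz in the entrywise maximum norm. When one vector moves at unit speed along a great circle, $G'$ and its Lipschitz constant are $O(M)$. This gives the following observation for a $C^1$ function $P$ on that circle.

(D) The function $G+KP$ has no local minimum at a point where $|P'|\ge\beta$, or near which $P''\le-\beta$, provided $K\beta/M$ exceeds an absolute constant.

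For $P(\psi)=\varphi(\cos\psi)$, we have $P''\le-1$ when $|\sin\psi|\le\frac12$, and $|P'|\ge3|\cos\psi|$ otherwise. So at a local minimum of $G+KP$,

$$|\cos\psi|=O(M/K).\tag{10}$$

**LEMMA 4.3.** *Let $r\ge3$, and let $K$ be a sufficiently large absolute multiple of $M$. Unit vectors $v_1,\dots,v_m,c\in\mathbb R^r$ locally minimize $G+K\sum_i\varphi(\langle v_i,c\rangle)$ if and only if the $v_i$ lie in $c^\perp$ and locally minimize $G$ there.*

*Proof.* Put $t_i:=\langle v_i,c\rangle$. At a local minimum, (10) gives $|t_i|\le\frac12$. Move all the $v_i$ simultaneously with velocities $-t_i(c-t_iv_i)$. Then
$$\dot t_i=-t_i(1-t_i^2),\qquad \frac{d}{ds}\langle v_i,v_j\rangle=-2t_it_j+(t_i^2+t_j^2)\langle v_i,v_j\rangle.$$
The total derivative is at most $(4M-4K)\sum t_i^2$. Hence all $t_i$ vanish, and necessity follows.

Conversely, take a nearby configuration, project its vectors $v_i$ onto its hyperplane $c^\perp$, and normalize them. This changes $G$ by $O(M\sum t_i^2)$ and removes a penalty of at least $3K\sum t_i^2$. Sufficiency follows by rotation invariance. ∎

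Each use of Lemma 4.3 adds one vector and multiplies $M$ by $O(m)$. Starting from a planar energy, we use it $r-2$ times. We then apply Lemma 4.2, drop the constant diagonal part, scale so that $\|A\|<1/2$, and apply Lemma 4.1. This takes polynomial time. It remains to construct the planar energy.

### 4.2. Computing a polynomial with unit vectors

Identify $\mathbb R^2$ with $\mathbb C$. Take an anchor $a$, rotated so that $a=1$, and input vectors $b_j=\mathrm i\zeta_j$, where $\zeta_j=\exp(\mathrm i\theta_j)$ is near $1$. For a small rational $\eta$ chosen below, put

$$x_j:=\frac{\langle a,b_j\rangle}\eta=\frac{\mathrm i}{2\eta}\big(\zeta_j-\zeta_j^{-1}\big).\tag{11}$$

Each term receives its own *private* unit vectors, subject to linear relations with rational coefficients. Different terms share only $a$ and the inputs. Every input and private vector has a rational *reference position*, which is its position at $\theta=0$.

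The first two private vectors $\iota,\omega$ satisfy $3a+4\iota=5\omega$. Their reference positions are $\mathrm i$ and $(3+4\mathrm i)/5$.

Next we use the reversor of Kempe [11]; see also [10]. Given unit vectors $v,z$, introduce $u_0,u_1,u_2,v'$ with

$$u_0+2u_1=2v+z,\qquad u_1+2u_2=2z+v'.\tag{12}$$

These relations have the unit solution
$$v'=z^2/v,\qquad(u_0,u_1,u_2)=\frac{2v+z}{v+2z}\,(v,z,v').$$
If $z\ne\pm v$, then neither of the pairs $(u_0,u_1)$ and $(u_2,v')$ is parallel. The Jacobian of (12) in the four new angles is then nonsingular.

For each argument $x_j$ of the term, introduce a private vector $z_j$ with the same reference position as $\omega$. A reversor about $\omega$ followed by one about $z_j$ multiplies a vector by $(z_j/\omega)^2$. The opposite order divides by this number. Both reversors are nonsingular at the reference configuration whenever the starting vector has reference position $1$ or $\mathrm i$.

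Apply the multiplication to $\iota$, and add the relation that the result equals $b_j$. It is solved by $z_j=\omega\exp(\mathrm i\theta_j/2)$. Starting from $a$ and $\iota$, we can now generate any monomials $\zeta^\alpha$ and $\mathrm i\zeta^\alpha$ with $\sum_j|\alpha_j|\le9$. By (11), a rational linear combination $s$ of these vectors equals $p(x)$.

Let $\xi$ collect the angles of the private vectors, measured from their reference positions. Let $R(\theta,\xi)$ collect the residuals of all the relations. We have constructed a smooth solution $\xi=\hat\xi(\theta)$ of $R=0$, with $\hat\xi(0)=0$.

The Jacobian $\partial_\xi R(0,0)$ is injective. Indeed, a vector in its kernel leaves $\iota$ and $\omega$ fixed to first order. By nonsingularity of (12), it changes the angle of the vector equated to $b_j$ by twice the change in the angle of $z_j$. So it fixes each $z_j$, and then all the remaining vectors.

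This Jacobian is rational with polynomial bit length, so its least singular value is at least $2^{-\rm poly}$. We can therefore choose small rationals $\eta\le\eta_1$ of polynomial bit length, common to all terms, with the following properties for $x\in[-3,3]^D$:

- $|R|^2$ is strongly convex in $\xi$ on $|\xi|_\infty\le3\eta_1$, with modulus at least $2^{-\rm poly}$;
- $|\hat\xi|_\infty\le\eta_1/2$.

These choices involve only the relations, not the coefficients of $s$.

**LEMMA 4.4.** *There is a number $\Lambda=2^{\rm poly}$ with the following property for every term and all $x\in[-3,3]^D$. The function $\Lambda|R|^2+\sigma|s|^2$ is strongly convex on $|\xi|_\infty\le3\eta_1$. Its minimizer $\xi^*(x)$ is smooth and satisfies $|\xi^*|_\infty<\eta_1$. Its minimum value is $\sigma wp^2$, with $w$ as in Proposition 3.1*(i).

*Proof.* Write $s=p(x)+b(x,\xi)$, so that $b$ and $R$ vanish at $\xi=\hat\xi$. For real parameters $\pi$ and $\epsilon$ with $|\pi|\le\max|p|+1$, consider
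$$|R|^2+\epsilon\sigma|\pi+b|^2.$$
For $|\epsilon|\le2^{-\rm poly}$, this function is strongly convex in $\xi$, and its minimizer is within $|\epsilon|2^{\rm poly}$ of $\hat\xi$. By the implicit function theorem, the minimizer is smooth in $(x,\pi,\epsilon)$. Implicit differentiation bounds its derivatives of any fixed order by $2^{\rm poly}$, uniformly in $\epsilon$.

The minimizer equals $\hat\xi$ when $\epsilon=0$, and also when $\pi=0$. Hence, at the minimizer, $R=\epsilon\pi\tilde R$ and $b=\epsilon\pi\tilde b$, where $\tilde R$ and $\tilde b$ are smooth with bounds of the same kind. Taking $\epsilon=1/\Lambda$ and $\pi=p(x)$, the minimum value in the lemma is
$$\sigma p(x)^2\big(|1+\epsilon\tilde b|^2+\sigma\epsilon|\tilde R|^2\big).$$
The factor in parentheses is $w$. It satisfies the required bound for a sufficiently large $\Lambda=2^{\rm poly}$. Terms with the same $\sigma$ and $p$ use identical copies of the construction, so they have the same weight. ∎

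### 4.3. Proof of Proposition 3.1

Add a second anchor $a'$. For an input or private vector $v$ with reference position $\alpha+\mathrm i\beta$, put $\hat v:=\alpha a+\beta a'$. Let $\eta_v:=\eta$ for inputs and $\eta_v:=\eta_1$ for private vectors. Define
$$h(x_j):=\eta^{-2}(|3a-4b_j|-5)_+^2,$$
which has the properties required in (i). The planar energy is
$$G:=K_1\varphi(\langle a,a'\rangle)+K_2\sum_v(|v-\hat v|-2\eta_v)_+^2+\sum_{j\in J}h(x_j)+\sum_{\rm terms}\big(\Lambda|R|^2+\sigma|s|^2\big).$$
We choose $K_2$, and then $K_1$, sufficiently large and of size $2^{\rm poly}$. Let $C$ be obtained from $G$ as in section 4.1. Part (i) follows from Lemma 4.4.

*Part (ii).* A local minimum of (1) gives a planar local minimum of $G$. Varying $a'$ alone and using (10), we get $|\langle a,a'\rangle|\le\eta/100$. After an orthogonal transformation, $a=1$ and $|a'-\mathrm i|\le\eta/50$. Each $\hat v$ is then within $\eta/50$ of the reference position of $v$.

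Now vary one vector $v$, and let $\psi$ be its angle from $\hat v$. Its confining hinge $P(\psi):=(|v-\hat v|-2\eta_v)_+^2$ satisfies
$$P'(\psi)=2\Big(1-\frac{2\eta_v}{|v-\hat v|}\Big)_+|\hat v|\sin\psi.$$
Within angle $1/2$ of the antipode, $P''\le-1$. At all other points with $|v-\hat v|\ge2.5\eta_v$, we have $|P'|\ge\eta_v/2$. By (D), $|v-\hat v|<2.5\eta_v$. Consequently $x\in(-3,3)^D$, and $|\xi|_\infty<3\eta_1$ for each term.

Keep $a$ and $a'$ fixed. The confining hinge of a private vector depends on a single angle. It vanishes on $[-\eta_1,\eta_1]$ and is nondecreasing away from that interval. If $\xi\ne\xi^*(x)$, moving $\xi$ toward $\xi^*(x)$ increases none of these hinges and strictly decreases $\Lambda|R|^2+\sigma|s|^2$. Hence $\xi=\xi^*(x)$ for every term.

Let $H_j(x_j)$ be $K_2$ times the confining hinge of $b_j$. It has the stated properties. Since $\xi^*$ is continuous, $x$ locally minimizes $F+\sum_jH_j$. Moreover, $G\ge F(x)$.

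If $x\in(-1,1)^D$, then all confining hinges vanish near the configuration. Stationarity in $a'$ gives $a'=\mathrm i$, and so $G=F(x)$. The four vectors that replace the confining hinge of $b_j$ in Lemma 4.2 have sum $(2/\eta)(b_j-a')$. Their inner products with $a$ therefore add up to $2x_j$. We define $\Psi_j$ as the sum of these four entries. Since $f_C=c_0+c_1G$ on the configurations described in Lemmas 4.1–4.3, part (ii) follows.

*Part (iii).* Given $x\in(-1,1)^D$, take $a=1$, $a'=\mathrm i$, the inputs determined by (11), and $\xi=\xi^*(x)$. At nearby configurations with input values $\tilde x$, we have $G\ge F(\tilde x)$. Equality holds along the continuous family just described. So this configuration locally minimizes $G$ exactly when $x$ locally minimizes $F$. Extending it through Lemmas 4.3, 4.2, and 4.1 gives $X^x$.

Suppose finally that $J=\emptyset$ and all $p(0)=0$. Then $\xi^*(0)=0$, so the planar configuration is rational. The vectors added by Lemma 4.3 can be taken to be coordinate vectors. In every hinge, the linear combination is then either zero or a rational point on the boundary of its ball. In the first case use two antipodal pairs of coordinate vectors, and in the second use four equal vectors. Lemma 4.1 supplies a rational completion. ∎

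## 5. Complexity results

We now prove Theorem 1.2. Deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [17]. By section 2.2, so is deciding whether a polynomial $q$ as in (4) has a zero.

### 5.1. Finding a local minimum

With variables $X$ and $V$ and constraints $X=VV^T$, $\operatorname{diag}(X)=e$, problem (1) is an instance of (3). A global minimum is local, so LOCAL$_r$ reduces to GLOBAL.

Conversely, given (3) and $\varepsilon$, choose $K$ with $2^{-K}\le\varepsilon/d$. Add variables $\beta_{ik}$ with the constraints
$$\beta_{ik}^2=1,\qquad-2^{-K}\le z_i-\sum_{k=1}^K2^{-k}\beta_{ik}\le2^{-K}.$$
Every point of the cube has such digits, so the global minimizers in $z$ are unchanged. Apply Theorem 1.1 to the enlarged problem with accuracy $1/10$.

If $\tilde X$ solves LOCAL$_r$, then $\Phi(\tilde X)$ is within $4/5+1/10<1$ of a global minimizer in every coordinate. Taking signs recovers all the digits of that minimizer, which solves GLOBAL.

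For $\exists\mathbb R$-hardness, minimize $\beta$ over the cube subject to $\beta^2=1$ and $(1-\beta)q(z)=0$. This problem is always feasible, and its minimizers have $\beta=-1$ exactly when $q$ has a zero. This proves (i).

For (ii), encode a satisfiable 3-CNF formula by polynomial equations in variables $z_i=\pm1$, with a constant objective. By Theorem 1.1(ii), all local minima of the resulting instance are global. The signs of $\Phi(\tilde X)$ form a satisfying assignment. A polynomial-time algorithm for these instances, run with a time limit and followed by a check of its output, would decide satisfiability. ∎

### 5.2. Recognizing a minimum

Feasibility of a rational $X$ can be checked in polynomial time, and global minimality is a universal statement about $V$. By Lemma 2.2, local minimality is equivalent to minimality within distance $2^{-2^N}$, for a polynomially bounded $N$. This radius can be defined by $N$ squarings. So both problems belong to $\forall\mathbb R$.

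For hardness, take $q$ as in (4), and take $N\ge2$ such that $\tau=2^{-2^N}$ has property (c). Use variables $t,y,\delta_1,\dots,\delta_N$, and put $\delta_0:=t$ and $\rho_k:=\delta_k-\delta_{k-1}^2/9$. Apply Proposition 3.1, with $\nu=1/100$ and $J=\emptyset$, to
$$F:=[Q(t,y)]+\sum_{k=1}^N[\rho_k]-[\delta_N/4].$$
We obtain rational matrices $C$ and $X^0$, and $F(0)=0$.

Suppose $q(z)=0$. Taking $y=tz$ and all $\rho_k=0$ gives $F<0$ for every small $t\ne0$. Hence $X^0$ is not a local minimum.

Suppose instead that $q$ has no zero, so that $Q(t,y)\ge\tau t^4$. The map $s\mapsto s^2/9$ is $\frac23$-Lipschitz on $[-3,3]$. Thus, throughout $[-3,3]^D$,
$$|\delta_N|\le9\Big(\frac{|t|}9\Big)^{2^N}+\sum_{k=1}^N\Big(\frac23\Big)^{N-k}|\rho_k|\le\tau t^4+\Big(2\sum_k\rho_k^2\Big)^{1/2}.$$
It follows that $\delta_N^2/16\le Q^2/8+\sum_k\rho_k^2/4$, and hence $F\ge0$. Applying Proposition 3.1(ii) to a global minimum of (1) shows that its value is at least $c_0=f_C(X^0)$. So $X^0$ is a global minimum.

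This one reduction proves both hardness claims in (iii). ∎

## 6. Conclusion

For every fixed $r\ge2$, locating a local minimum of the nearest low-rank correlation matrix problem has the full difficulty of bounded global polynomial optimization. This gives a worst-case answer to the question of Li and Qi. Unless NP $=$ coNP, neither local nor global minimality of rational points can be characterized by certificates checkable in polynomial time. Unless P $=\exists\mathbb R$, no polynomial-time method always ends near a local minimum.

Omitting Lemma 4.1 gives the same conclusions for minimizing a linear function over correlation matrices of rank at most $r$. This is the Burer–Monteiro form [5] of the max-cut relaxation, with weights of either sign. For $r=2$, it is the minimization of $\sum A_{ij}\cos(\theta_i-\theta_j)$ over a torus.

The results concern the distance to an exact local minimum. They do not rule out efficient computation of nearly optimal objective values, or of points that approximately satisfy optimality conditions. Our instances are degenerate, their order $n$ is large compared with $r$, and their entries have polynomial bit length but widely different magnitudes. We leave open whether the equivalence persists for entries of logarithmic bit length, or when $n-r$ is bounded.
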